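# The complexity of training Bayesian network classifiers discriminatively from complete data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the maximization of the conditional likelihood over the tables of a given Bayesian network. This problem is known to be NP-hard when values are missing, and convex when the data are complete and the graph satisfies a perfectness condition. Its complexity for complete data and other graphs was left open. We show that it is NP-hard, and we determine which graphs make it so. For binary variables and bounded in-degree, the answer is governed by one graph parameter, the defect $m$. The problem can be solved in time $2^{O(m)}$ times a polynomial, and every graph of defect $m$ encodes Max-Cut on $\Omega(m)$ vertices. In particular, deleting one arc from a Tree-Augmented Naive Bayes model makes the problem strongly NP-hard. For polytrees, even a constant error per example is NP-hard to achieve. We also answer a question of Roos et al.: every graph that violates their condition admits data for which continuous ascent can be trapped.

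## 1 Introduction

The tables of a Bayesian network classifier, with class $x$ and features $y$, can be fitted in two ways. Generative training maximizes the joint likelihood, and reduces to counting when the data are complete. Discriminative training maximizes the conditional likelihood of $x$ given $y$. It is often more accurate when the model is misspecified [1], [2], but it has no closed form in general [3].

Two main facts are known about its difficulty. Greiner, Su, Shen and Zhou [2] proved that it is NP-hard for incomplete samples, and left the case of complete samples open. Wettig, Roos, Grünwald, Myllymäki and Tirri [4], [5] proved that, for complete samples, it is equivalent to logistic regression when a canonical version of the graph is perfect. This covers Naive Bayes and Tree-Augmented Naive Bayes (TAN). They also exhibited a graph with non-global local optima, and asked whether every graph violating their condition has some.

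Other works restrict attention to perfect graphs [6], use cheaper substitutes for discriminative training [7], [8], or describe the decision functions by polynomials [9]. To our knowledge, no hardness result for complete data has been published.

We settle both questions. We define the defect $m(G)$ of a graph, which is zero exactly under the perfectness condition. For binary variables and bounded in-degree, training takes polynomial time when the defect is logarithmic. Under the Exponential Time Hypothesis (ETH), it does not take polynomial time on any constructible family of superlogarithmic defect. The defect thus plays the role for discriminative training that treewidth plays for inference [10].

A small example shows where the difficulty lies. Take binary variables, $m$ even, and

$$p(x,s,y_{1:m})=p(x)\,p(s)\prod_{j=1}^m p(y_j|x,s). \tag{1}$$

For each value of $s$, the posterior log-odds are affine in $y_{1:m}$. The prior log-odds must lie between the extreme values of each of these two functions. Suppose that the data force the first function to be $0$ and the second to have the form $\sum_j c_jy_j-m/2$. With $c^+=\max(c,0)$, we obtain

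$$\sum_j c_j^+\ge m/2. \tag{2}$$

The points satisfying (2) that are nearest to $(-1,\dots,-1)$ are the balanced vectors of signs. Further examples can then score these vectors as the cuts of a graph. Most of our work consists in finding such a structure inside an arbitrary network.

Section 2 describes the posteriors of a network. Section 3 states and proves the main result, and Section 4 treats TAN based models and polytrees. Section 5 deals with local maxima, and Section 6 concludes.

## 2 Describing the Posterior Distributions of a Network

Let $G$ be a directed acyclic graph on the class $x$ and the features $(y_v)_{v\in V}$, with a fixed topological order. Every alphabet is finite and contains $0$ and $1$. The class is binary until Section 5. A parameter $\theta$ is a collection of strictly positive tables. A complete sample is a finite multiset of pairs $(x,y)$, and we set

$$\ell(\theta)=\sum_{(x,y)}\log p_\theta(x|y),\qquad \ell^*=\sup_\theta\ell(\theta).$$

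Let $J$ be the set of children of $x$. The word "child" will always mean an element of $J$. For $j\in J$, let $U_j$ be the set of its parents other than $x$, and let $F_j=U_j\cup\{j\}$. Let $F_0=U_0$ be the set of parents of $x$.

**Definition 2.1.** *A child $j$ is covered if $U_j\subseteq F_i$ for some $i\in\{0\}\cup(U_j\cap J)$. We then write $\pi(j)=i$. Iterating $\pi$ from $j$ ends either at $0$, and $j$ is called regular, or at an uncovered child $j'$, possibly $j$ itself. In the second case, $j$ is called defective, with base $U_{j'}$. The defect $m(G)$ is the number of defective children.*

The index $\pi(j)$ is unique: it is $0$ if $U_j$ contains no child, and the last element of $U_j$ otherwise. A base is never empty.

**Remark 2.1.** *The canonical graph of [5] is the restriction of $G$ to $x$ and its Markov blanket, with the parents of $x$ joined to each other. It is perfect if the parents of each node are pairwise adjacent. This is equivalent to $m(G)=0$. Indeed, in a perfect graph, $U_j$ is covered by $0$ or by its last element. Conversely, if all children are covered, then each $F_j\cup\{x\}$ is a clique by induction, and the blanket consists of $U_0\cup J$.*

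Let $\mathcal L$ be the linear space of functions

$$f(y)=r_0(y_{U_0})+\sum_{j\in J}r_j(y_j,y_{U_j}).$$

Let $\mathcal M$ be the set of those having such a representation with

$$\min_a r_j(a,u)\le0\le\max_a r_j(a,u)\quad\text{for all }j\in J\text{ and all }u. \tag{3}$$

We write $f_\theta(y)=\operatorname{logit}p_\theta(x=1|y)$.

**Lemma 2.1.** *The set $\mathcal M$ is a finite union of closed convex cones, and it is the closure of $\{f_\theta\}$. It is unchanged if (3) is imposed only on defective children.*

**Proof.** Fixing where the two inequalities of (3) are attained gives a linear image of a polyhedral cone. This proves the first claim.

In $f_\theta$, the tables of features outside $J$ cancel. The other factors can be written with local posteriors, as in [11]:

$$r_j(a,u)=\log\frac{p(a|1,u)}{p(a|0,u)}=\operatorname{logit}p(x=1|a,u)-\operatorname{logit}p(x=1|u).$$

Since $p(x=1|u)$ is an average of the $p(x=1|a,u)$, condition (3) holds. Conversely, suppose that $r_j(\cdot,u)$ takes both strict signs. Some positive probability vector $q$ satisfies $\sum_aq_ae^{r_j(a,u)}=1$, and we take $p(a|0,u)=q_a$ and $p(a|1,u)=q_ae^{r_j(a,u)}$. Such terms are dense among those satisfying (3), and $r_0$ is arbitrary.

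For the last claim, visit the regular children from last to first. Subtract $r_j(0,\cdot)$ from $r_j$ and add it to $r_{\pi(j)}$. □

For a base $U$, let $T_U$ be the set of children with base $U$. Let $\mathcal L_U$ be the space of sums of functions of $y_{F_j}$, $j\in T_U$. Let $D_U$ be the smallest set of children that contains $j$ whenever $U\subseteq U_j$ or $U_j\cap D_U\ne\emptyset$. All elements of $D_U$ come after those of $U$. We order the bases by their last element, then by their size, with ties broken arbitrarily, and denote this order by $\prec$.

**Lemma 2.2.** *Let $U\neq U'$ be bases.*

1. *We have $T_U\subseteq D_U$, and $F_j\subseteq U\cup T_U$ for $j\in T_U$. If $j$ is regular or $0$, then $F_j$ contains no defective child.*
2. *If $U\subseteq F_j$, then $j$ is defective, $U\subseteq U_j$, and the base of $j$ contains $U$.*
3. *Either $T_{U'}\subseteq D_U$ and $U\prec U'$, or every $F_j$ with $j\in T_{U'}$ is disjoint from $D_U$ and does not contain $U$.*

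**Proof.** Item 1 follows by induction along $\pi$.

For item 2, the definition of an uncovered child excludes $j=0$ and $j\in U$. Hence $U\subseteq U_j$. If $j$ is covered, then $U\subseteq F_{\pi(j)}$, and we repeat the argument until an uncovered child is reached.

For item 3, suppose first that $U\subset U'$ or that $U'$ meets $D_U$. Then $U\prec U'$. The uncovered members of $T_{U'}$ belong to $D_U$, and so do all the others. In the remaining case, item 2 shows that no $F_j$ with $j\in T_{U'}$ contains $U$. Item 1 and induction along the order then show that $T_{U'}$ avoids $D_U$. □

We next give a necessary condition and a sufficient condition for belonging to $\mathcal M$. Let $f\in\mathcal M$. By (3), there are probability kernels $w_j(\cdot|u)$ under which each $r_j(\cdot,u)$ has mean zero.

Given a base $U$ and $u\in\{0,1\}^U$, set $y_U=u$, set the features outside $U\cup D_U$ to $0$, and draw those of $D_U$ in order from these kernels. Denote the expectation by $\mathbb E_u$. Let $\chi(u)$ be $1$ if $u$ has an even number of zeros, and $0$ otherwise. Define

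$$L_U(g)=\sum_{u\in\{0,1\}^U}(2\chi(u)-1)\,\mathbb E_u[g].$$

This functional depends on the kernels chosen for $f$. It vanishes on every function that ignores $D_U$ and at least one variable of $U$.

**Lemma 2.3.** *We have $L_U(f)=0$.*

**Proof.** For $j\in D_U$, we have $\mathbb E_u[r_j]=0$. For every other $j$, including $0$, the set $F_j$ avoids $D_U$, and it does not contain $U$ by Lemma 2.2. □

**Lemma 2.4.** *Let $g\in\mathcal L_U$. Suppose that there are maps $\xi_j$ such that $g(y)=0$ whenever $y_j=\xi_j(y_{U_j})$ for all $j\in T_U$. Then $g=\sum_{j\in T_U}r_j$, with terms satisfying (3).*

**Proof.** Write $g=\sum_{j\in T_U}r_j$ with unconstrained terms, and visit $T_U$ from last to first. Subtract from $r_j$ the function $r_j(\xi_j(y_{U_j}),y_{U_j})$. Add this function to $r_{\pi(j)}$ if $j$ is covered, and to a remainder $h(y_U)$ otherwise. Each $r_j(\cdot,u)$ now has a zero, so (3) holds. Evaluating $g$ at the configurations that follow the maps $\xi_j$ gives $h=0$. □

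Finally, since $\mathcal M$ is a cone, the likelihood can simulate least squares. Consider

$$Q(f)=\sum_i\lambda_i\,(f(z_i)-t_i)^2,$$

with configurations $z_i$, positive integer weights $\lambda_i$ and integer targets $t_i$. Let $\mathcal D_M$ be the sample with $\lambda_i(M+t_i)$ copies of $(1,z_i)$ and $\lambda_i(M-t_i)$ copies of $(0,z_i)$.

**Lemma 2.5.** *Let $H\ge\max_i(1,|t_i|)$, and let $M\ge2H$ be an integer. For $\mathcal D_M$, the quantity $-M\ell(\theta)$ equals $Q_M(Mf_\theta/2)$ up to an explicit additive constant, where $Q_M(f)=\sum_i\lambda_i\psi_i(f(z_i))$ and*

$$\min\{(v-t_i)^2,H^2\}-\frac{3H^4}{M^2}\le\psi_i(v)\le(v-t_i)^2. \tag{4}$$

*Consequently, $\min_{\mathcal M}Q$ can be found within $1$ from an estimate of $\ell^*$ within $1$, for a sample of size polynomial in $\sum_i\lambda_i$ and $\max_i|t_i|$.*

**Proof.** Direct computation gives the identity with

$$\psi_i(v)=2M^2\log\cosh(v/M)-2t_iv+t_i^2.$$

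We have $z^2/2-z^4/12\le\log\cosh z\le z^2/2$. This gives the upper bound, and the lower bound for $|v-t_i|\le H$. The lower bound extends to all $v$ because $\psi_i$ is convex and $\psi_i(t_i)\le0<\psi_i(t_i\pm H)$.

Now take $H=1+\sum_i\lambda_i(1+t_i^2)$ and $M=4H^3$. Then $\min(Q,H^2)-1/4\le Q_M\le Q$ and $Q(0)\le H^2$. The two infima over $\mathcal M$ therefore differ by at most $1/4$. If $\mathcal D_M$ is repeated $2M$ times, an error of $1$ on $\ell^*$ becomes an error of $1/2$ on $\inf_{\mathcal M}Q_M$. □

## 3 Maximizing the Conditional Likelihood in an Arbitrary Network

In this section and the next, all variables are binary. We fix $k\ge1$, assume $|U_j|\le k$ for all $j\in J\cup\{0\}$, and set $\kappa=(k+1)(2k+1)2^k$. A sample is given by its distinct examples and their multiplicities, written in binary.

**Proposition 3.1.** *Let $m=m(G)$.*

*(a) For every complete sample, $\ell^*$ can be computed within $\varepsilon$ in time $2^{2^km}$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

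*(b) Given $G$ and any undirected graph $\Gamma$ with at most $m/\kappa^2$ vertices, one can construct in polynomial time a complete sample for $G$ such that an estimate of $\ell^*$ within $1$ yields the size of a maximum cut of $\Gamma$. If the number of bases of $G$ is bounded, the total number of examples is polynomial.*

**Proof of (a).** For a binary child, (3) means $r_j(0,u)\le0\le r_j(1,u)$ or the reverse. We enumerate these choices for the at most $2^km$ pairs $(j,u)$ with $j$ defective. By Lemma 2.1, it remains to minimize a convex logistic loss under sign constraints on the $d$ numbers $r_0(u),r_j(a,u)$.

Let $S$ be the sample size. Consider a feasible point whose loss is at most that of $0$. Its margins $(2x-1)f(y)$ are at least $-S$. Truncate them from above at $\log(2S/\varepsilon)$. Any feasible point with at least these truncated margins has a loss larger by at most $\varepsilon/2$.

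These requirements form a feasible linear system with coefficients in $\{0,\pm1\}$. By Cramer's rule, it has a solution bounded by $d!\,(S+\log(2S/\varepsilon))$. We may thus minimize over a box of this radius, which the ellipsoid method does within $\varepsilon/2$ in polynomial time [12]. □

**Proof of (b).** Call a subset of some $F_j$, $j\in J\cup\{0\}$, a *face*. Let $N$ be the number of faces. Write $y^A=\prod_{v\in A}y_v$, and let $1_A$ be the indicator configuration of $A$. The monomials of the faces form a basis of $\mathcal L$, and so do the functions

$$\varphi_A=\sum_{\text{faces }A'\supseteq A}(-1)^{|A'\setminus A|}\,y^{A'}.$$

They satisfy $\|\varphi_A\|_\infty\le N$, and $\varphi_A(1_{A'})=1_{[A=A']}$ for all faces $A,A'$.

*Step 1: the building blocks.* We select a set $\mathcal T$ of $2n$ faces, with $n\ge m/\kappa^2$, arranged in pairs $\{A_l,A_l'\}$. The pairs are distributed among bases $U^1\prec\dots\prec U^\beta$. The base $U^t$ receives a set $\mathcal T_t$ made of $p_t$ pairs. For $c\in\mathbb R^{\mathcal T}$, put

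$$s_t(c)=\sum_{A\in\mathcal T_t}c_A^+-p_t.$$

A vector $\sigma\in\{\pm1\}^{\mathcal T}$ is *admissible* if all $s_t(\sigma)$ vanish. For any positive integer $B$, we also construct sets $W_t\subseteq U^t$ and functions

$$g_t^c=h_t+\sum_{A\in\mathcal T_t}c_A\varphi_A\in\mathcal L_{U^t}.$$

Here $h_t$ is integer valued, and each $\varphi_A$ with $A\in\mathcal T$ takes values in $\{0,1\}$. Writing $\chi_t=\chi(y_{U^t})$, we require three properties.

- **(P1)** If $\sigma$ is admissible, then $g_t^\sigma$ satisfies the hypothesis of Lemma 2.4.
- **(P2)** If $\|c\|_1\le B$, then $g_t^c\le s_t(c)\,y^{W_t}$ where $\chi_t=1$, and $g_t^c\ge0$ where $\chi_t=0$.
- **(P3)** For $l\ne l'$, there is a random configuration $Y_{ll'}$, generated by $q_{ll'}\le4^k$ fair coins, such that every admissible $\sigma$ satisfies
$$\mathbb E\Big[\Big(\sum_{A\in\mathcal T}\sigma_A\varphi_A(Y_{ll'})\Big)^2\Big]=(\sigma_{A_l}+\sigma_{A_{l'}})^2+q_{ll'}.$$

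We will use the following fact twice. In a directed graph of in-degree at most $k$, greedy selection finds an independent set containing a fraction at least $1/(2k+1)$ of the vertices. Let $b$ be the number of bases of $G$.

*First case: $b\le m/(2\kappa)$.* Every defective child lies in a maximal face. By Lemma 2.2, this face is $F_j$ for a defective $j$. Hence at least $m/(k+1)$ defective children have $F_j$ maximal.

Keep a fraction $1/(2k+1)$ of them such that none is a parent of another. Within each $T_U$, keep those having the most frequent value of $F_j\cap U$, and discard one if their number is odd. At least $m/\kappa-b\ge m/(2\kappa)$ children remain. Pairing their faces $F_j$ within each $T_U$ gives $n\ge m/(4\kappa)\ge m/\kappa^2$.

Fix a base $U=U^t$ that is still in use. Let $S_t$ be its selected children and $W_t$ their common value of $F_j\cap U$. We have $\varphi_{F_j}=y^{F_j}$ for $j\in S_t$. Set

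$$h_t=-p_t\,\chi_t\,y^{W_t}+B\sum_{i\in T_U\setminus S_t}(y_i-\chi_t).$$

Where $\chi_t=1$, (P2) follows from $y^{F_j}\le y^{W_t}$. Now suppose $\chi_t=0$. If $y_i=1$ for some $i\in T_U\setminus S_t$, then $g_t^c\ge B-\|c\|_1\ge0$. Otherwise, all the selected monomials vanish, and $g_t^c=0$. Indeed, each selected $F_j$ contains either $\pi(j)\in T_U\setminus S_t$ or all of $U$, and $y^U=0$.

For (P1), prescribe $y_j=1-\chi_t$ for the selected children with $\sigma_{F_j}=-1$, and $y_j=\chi_t$ for all other $j\in T_U$. Each child can compute its value from $y_U$ if it is uncovered, and from $y_{\pi(j)}$ otherwise. When $\chi_t=0$, we have just seen that $g_t^\sigma=0$. When $\chi_t=1$, we have $y^{F_j}=y^{W_t}y_j$ for $j\in S_t$, so $g_t^\sigma=s_t(\sigma)y^{W_t}=0$.

For (P3), take $Y_{ll'}=1_{A_l\cup A_{l'}}$ and $q_{ll'}=0$. No other selected child belongs to this union.

*Second case: $b>m/(2\kappa)$.* At least $b/2^k$ bases are maximal for inclusion. Let $U$ be one of them. At least two faces contain $U$. By Lemma 2.2, each of them is contained in some $F_j$ with $j\in T_U$.

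Let $A$ and $A'$ be the two largest such faces, with $|A|\ge|A'|$. Then $\varphi_A=y^A$, and $\varphi_{A'}$ is either $y^{A'}$ or, when $A'\subset A$, $y^{A'}-y^A$. Both are indicators of subsets of $\{y^U=1\}$.

The sets $P_U=(A\cup A')\setminus U\subseteq T_U$ are disjoint, so each base meets at most $k$ of them. Keep a fraction $1/(2k+1)$ of the maximal bases such that no kept base meets a kept $P_U$. With one pair per kept base, we get $n\ge m/\kappa^2$. Set $p_t=1$, $W_t=U^t$ and $h_t=-y^{U^t}$.

Property (P2) is immediate. For (P1), let $A$ be the member of the pair with $\sigma_A=1$, and use the constant maps $\xi_j=1_{[j\in A]}$.

For (P3), start from $1_{A_l\cup A_{l'}}$. Any other kept base contained in $A_l\cup A_{l'}$ lies in the union of the two corresponding bases, so there are at most $4^k$ of them. For each, toss a coin to choose one of its two faces, and set the variables of that face to $1$. By the choice of the sets $P_U$, these operations do not interfere with one another or with the pairs $l,l'$. Each adds an independent uniform sign to the sum in (P3), and the remaining bases contribute zero.

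*Step 2: the constraints imposed by the network.* Put $f^c=\sum_tg_t^c$. By (P1) and Lemma 2.4, $f^\sigma\in\mathcal M$ for every admissible $\sigma$, since the sets $T_U$ are disjoint.

Conversely, let $f\in\mathcal M$. For every face $A$, set $c_A=(f-f^0)(1_A)$. Let $c=(c_A)_{A\in\mathcal T}$, $s_t=s_t(c)$ and $e=\|f-f^c\|_\infty$. Expanding $f-f^c$ in the basis $(\varphi_A)$ gives

$$e^2\le N^3\sum_{A\notin\mathcal T}c_A^2. \tag{5}$$

Let $K=(2^k+1)^\beta$. We claim that, if $\|c\|_1\le B$, then

$$s_t\ge-K\Big(e+\sum_{t'>t}|s_{t'}|\Big)\quad\text{for every }t. \tag{6}$$

Fix the kernels $w_j$ of $f$. Let $\rho_t(u)$ be the mean of $g_t^c$ when $y_{U^t}=u$ and the features of $T_{U^t}$ are drawn from these kernels. Put $Z_t=e+\sum_{t'>t}\|\rho_{t'}\|_\infty$.

Apply Lemma 2.3 with $U=U^t$, and consider $t'\ne t$. By Lemma 2.2, either $L_U(g_{t'}^c)=0$, or $t'>t$ and each $\mathbb E_u[g_{t'}^c]$ is an average of values of $\rho_{t'}$. Therefore

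$$\Big|\sum_u(2\chi(u)-1)\rho_t(u)\Big|\le2^kZ_t.$$

Define $\Delta(u)=s_tu^{W_t}-\rho_t(u)$ if $\chi(u)=1$, and $\Delta(u)=\rho_t(u)$ otherwise. By (P2), $\Delta\ge0$. Hence

$$0\le\sum_u\Delta(u)\le\gamma_ts_t+2^kZ_t,\qquad\text{where }\gamma_t=\sum_u\chi(u)u^{W_t}\in[1,2^k].$$

This gives both $s_t\ge-2^kZ_t$ and $\|\rho_t\|_\infty\le(2^k+1)|s_t|+2^kZ_t$. The second inequality yields $Z_{t-1}\le(2^k+1)(Z_t+|s_t|)$. Since $Z_\beta=e$, backward induction proves (6).

Set $\omega_t=(5K)^t$ and $\Omega=\sum_t\omega_t$, so that $\sum_{t'<t}\omega_{t'}\le\omega_t/(4K)$. Writing $s_t=|s_t|-2\max(-s_t,0)$ and using (6), we obtain

$$4\sum_t\omega_ts_t\ge\sum_t|s_t|-8K\Omega e. \tag{7}$$

*Step 3: the objective.* Add isolated vertices to $\Gamma$ so that its vertices are $1,\dots,n$. Define

$$R=(4+4^k)n^2,\qquad\delta=\frac1{12n^4},\qquad\eta=\frac{\delta^2}{R+1},$$

$$Q_0=4\sum_t\omega_tp_t,\qquad B=2n(Q_0+2),\qquad\Lambda=N^3\Big(1+\frac{16K^2\Omega^2}{\eta}\Big).$$

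Let $C(f)=\sum_{ll'}\mathbb E[(f-f^0)^2(Y_{ll'})]$, where the sum runs over the edges of $\Gamma$. Our objective is

$$Q(f)=\Lambda\sum_{A\notin\mathcal T}c_A^2+\sum_t\omega_t\sum_{A\in\mathcal T_t}(c_A+1)^2+\eta\,C(f). \tag{8}$$

For admissible $\sigma$, we have $Q(f^\sigma)=Q_0+\eta C(f^\sigma)$. Any choice of the signs $\sigma_{A_l}$ becomes admissible on setting $\sigma_{A_l'}=-\sigma_{A_l}$. By (P3), the least value of $C(f^\sigma)$ is thus

$$C^*=4\nu+\sum_{ll'}q_{ll'}\le R,$$

where $\nu$ is the least number of edges left uncut by a bipartition of $\Gamma$.

Now let $f\in\mathcal M$ satisfy $Q(f)\le Q_0+\eta R$. Then $|c_A|\le Q_0+2$ on $\mathcal T$, so $\|c\|_1\le B$. Use the identity $(z+1)^2=4z^++(|z|-1)^2$, together with (5) and (7). Since $16K^2\Omega^2e^2/\eta-8K\Omega e\ge-\eta$, we find

$$e^2+\sum_t|s_t|+\sum_{A\in\mathcal T}(|c_A|-1)^2\le\eta(R+1)=\delta^2.$$

Let $\sigma$ be the vector of signs of $c$. Each $s_t(\sigma)$ is an integer of absolute value at most $\delta^2+2n\delta<1$, so $\sigma$ is admissible. Moreover, $\|f-f^\sigma\|_\infty\le3n\delta$ and $\|f^\sigma-f^0\|_\infty\le2n$. Hence $C(f)\ge C(f^\sigma)-12n^4\delta\ge C^*-1$. The first two terms of (8) are at least $Q_0-\eta$, by the same use of (5) and (7). We conclude that

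$$Q_0+\eta(C^*-2)\le\min_{\mathcal M}Q\le Q_0+\eta C^*. \tag{9}$$

The possible values of $C^*$ are $4$ apart, so knowing this minimum within $\eta/2$ determines $\nu$.

After multiplication by $2^{4^k}/\eta$, the objective (8) has integer weights and targets, and Lemma 2.5 provides this accuracy. There are polynomially many configurations, and all numbers have polynomially many bits. If $\beta$ is bounded, so are $K$ and $\Omega$, and all numbers are polynomially bounded. □

Max-Cut is NP-hard [13]. Under ETH, it has no $2^{o(n)}$ algorithm on $n$ vertices, by sparsification [14] and the usual linear-size reductions. We obtain the following classification.

**Corollary 3.1.** *Let $G_t$ have $t$ features and be constructible in time polynomial in $t$. Consider the problem of computing $\ell^*$ within $1$ on these graphs.*

1. *If $m(G_t)=O(\log t)$, it is solvable in polynomial time.*
2. *If $m(G_t)\ge t^{\gamma}$ for some $\gamma>0$ and all large $t$, it is NP-hard.*
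3. *If $m(G_t)/\log t\to\infty$, ETH excludes polynomial time. If also $m(G_{t+1})=O(m(G_t))$, ETH excludes time $2^{o(m)}$ times a polynomial.*

**Proof.** Item 1 is part (a). For the others, apply part (b) with the least $t$ such that $m(G_t)\ge\kappa^2n$. In item 2, $t$ is polynomial in $n$. In item 3, $t=2^{o(n)}$, and the additional condition gives $m(G_t)=O(n)$. □

**Remark 3.1.** *Finding tables within $1/2$ of the optimum is at least as hard, since their likelihood can be evaluated. Optimizing over all of $\mathcal L$ remains a convex problem. The difficulty comes from requiring the classifier to be the posterior of a network with graph $G$.*

## 4 Hardness for TAN Based Models and Polytrees

In a TAN model, every feature is a child of $x$, and the features form a rooted tree. Its defect is zero. Delete the arc from $x$ to the root. All remaining children become defective, and the only base is the root. Proposition 3.1 then gives the following.

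**Corollary 4.1.** *Take any polynomial-time constructible sequence of TAN graphs, one for each number of features, and delete the arc from the class to the root. Computing $\ell^*$ within $1$ becomes NP-hard, even when the examples are listed one by one.*

Model (1) is the case of a star. The error excluded by this corollary is inverse polynomial per example. To exclude a constant error, consider the polytree with arcs $x\to y_j\leftarrow y_j'$, for $j=1,\dots,n$.

**Proposition 4.1.** *There is $\varepsilon_0>0$ such that, for these polytrees and complete samples of size $S=O(n)$, approximating $\ell^*/S$ within $\varepsilon_0$ is NP-hard.*

**Proof.** For some $\gamma>0$, it is NP-hard to approximate the maximum cut of a $3$-regular graph on $n$ vertices within $\gamma n$ [15]. Fix such a graph, and let $\nu$ be its least number of uncut edges. Put $A_j=\{y_j,y_j'\}$ and, for $f\in\mathcal M$,

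$$a=f(0),\quad a_j=f(1_{\{y_j\}}),\quad c_j=f(1_{A_j})+1,\quad c_j'=f(1_{\{y_j'\}})+1.$$

Condition (3) gives $\max(c_j,c_j')-1\ge\min(a,a_j)$. Additivity gives $f(1_{A_i\cup A_j})+2=c_i+c_j-a$. Thus the following is a least squares objective with targets $0$ and $-2$:

$$Q=\sum_j\big[\Lambda(a^2+a_j^2)+(c_j+1)^2+(c_j'+1)^2\big]+\eta\sum_{\text{edges }ij}(c_i+c_j-a)^2.$$

For any signs $\sigma_j$, the values $a=a_j=0$ and $c_j=-c_j'=\sigma_j$ are feasible. Hence $\min_{\mathcal M}Q\le4n+4\eta\nu$.

Let $\widetilde Q$ be obtained by truncating every square at $25$. Let $\sigma_j$ be a sign nearest to $c_j$, and let $d_j=\min\{1,a^2+(|c_j|-1)^2\}$. For $\Lambda\ge2$, the truncated $j$-th bracket is at least $4-4/(\Lambda-1)+d_j$. This is clear if one of its squares is truncated. Otherwise, with $e=\max(|a|,|a_j|)$, the bracket is at least $\Lambda e^2+4-4e+(|c_j|-1)^2$, and the bound follows by completing the square.

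Each truncated edge square is at least $(\sigma_i+\sigma_j)^2-8(\sqrt{d_i}+\sqrt{d_j})$. Since $d-24\eta\sqrt d\ge-144\eta^2$, we get

$$\widetilde Q\ge4n+4\eta\nu-\Big(144\eta^2+\frac4{\Lambda-1}\Big)n.$$

Choose integers $1/\eta$ and $\Lambda$ so that the last term is at most $2\eta\gamma n$. Apply (4) to $Q/\eta$, with $H=5$ and a sufficiently large constant $M$. The optimal likelihood of the resulting sample determines $4\nu$ within $3\gamma n$. The sample has size $S=O(n)$, and an error of $\varepsilon_0$ per example adds $M\varepsilon_0S$ to this error. This is less than $\gamma n$ for a small enough constant $\varepsilon_0$. □

## 5 Local Maxima of the Conditional Likelihood

We now allow arbitrary finite alphabets and in-degrees, and turn to the question of [5]. A supremum need not be attained at positive tables, so the question has two readings. We answer both. The first uses the analogue of the spurious valleys of [16].

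**Definition 5.1.** *A trap is a connected component of a set $\{\theta:\ell(\theta)>\alpha\}$ on which the supremum of $\ell$ is smaller than $\ell^*$.*

No continuous ascent can leave a trap.

**Proposition 5.1.** *(a) For any number of classes, some complete sample has a trap if and only if $m(G)>0$.*

*(b) For a binary class and any graph, every local maximum attained at positive tables is global.*

**Proof.** (a) For $m(G)=0$, we use the normalization argument of [4], [5]. Replace the tables of $x$ and of its children by arbitrary positive functions of the same variables. From the last child to the first, normalize the function of $j$ over $y_j$, and multiply that of $\pi(j)$ by the normalizer. Finally, normalize the function of $x$. This map is continuous, is onto the tables, and preserves the posterior. The likelihood is concave in the logarithms of the functions, so its superlevel sets in $\theta$ are connected.

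Now let $U$ be a base, and first take a binary class. The set $\mathcal M$ is a symmetric cone that spans $\mathcal L$. By Lemma 2.3, it does not contain $\prod_{v\in U}1_{[y_v=1]}$, which belongs to $\mathcal L$. Hence $\mathcal M$ is not convex.

Motzkin's theorem [17] states that, for a closed non-convex subset of a Euclidean space, some point has two nearest points in the subset. Let $t$ be such a point for $\mathcal M$, with nearest points $f_1\ne f_2$. By Lemma 2.1, $t$ has finitely many nearest points. Choose a closed ball $\mathcal B$ around $f_1$, of radius less than $\|f_2-f_1\|$, whose boundary contains none of them.

Move $t$ slightly in the direction $f_2-f_1$. Since $\langle f_2-f,f_2-f_1\rangle>0$ on $\mathcal B$, the function $Q(f)=\|f-t\|^2$ then satisfies

$$Q(f_2)<\min_{\mathcal M\cap\mathcal B}Q\le Q(f_1)<\min_{\mathcal M\cap\partial\mathcal B}Q. \tag{10}$$

We may take $t$ rational and then, by rescaling, integer valued. By (4), the inequalities (10) also hold for $Q_M$ when $M$ is large. By Lemma 2.1, there is $\theta$ with $Mf_\theta/2$ arbitrarily close to $f_1$. For a level slightly below $\ell(\theta)$, the component of $\theta$ cannot cross $\partial\mathcal B$. It is therefore a trap.

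With more classes, use the same sample. The likelihood is at most that given by the log-odds between classes $1$ and $0$, which lie in $\mathcal M$. The two likelihoods become arbitrarily close when the other classes have small prior probability. The same argument applies.

(b) The likelihood is a concave function of $f_\theta\in\mathcal L$. Fix $j$ and $u$, and let $g_a$ be its derivative in the direction $1_{[y_j=a,\,y_{U_j}=u]}$. At a local maximum, stationarity makes $g$ proportional to both $p(\cdot|1,u)$ and $p(\cdot|0,u)$.

If $g\ne0$, these two rows are equal. Move them together to a different nearby probability vector, a device familiar from factorized models [18]. This changes neither $f_\theta$ nor $g$, so the new point is still a local maximum. It is not stationary, which is a contradiction. Thus $g=0$ for all $j,u$. Since $r_0$ is unconstrained, the gradient vanishes on all of $\mathcal L$, and the maximum is global. □

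## 6 Conclusion and perspectives

Discriminative training of a Bayesian network is NP-hard with complete data. For binary variables and bounded in-degree, its cost under ETH is exponential in the defect, whatever the shape of the graph. The perfectness condition of Roos et al. is also exactly the condition for the absence of traps. With two classes, ascent inside a trap never reaches a local maximum at positive tables.

Three questions remain. Our reduction for arbitrary graphs uses multiplicities written in binary, and we obtained samples of polynomial size only for a bounded number of bases and for the polytrees of Section 4. It would be useful to know whether they always suffice. Our algorithm relies on the class being binary, and the corresponding bound for more classes is open. Finally, Proposition 4.1 does not identify the best error per example achievable in polynomial time.
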